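# Adaptive Parsimonious Predictions Solve Perturbed Dense Instances Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Escoffier and Xefteris approximate dense instances of problems such as Max-CUT and Max-$k$-SAT using one-bit predictions on a uniform sample of the variables. We ask what is gained when the algorithm chooses the variables itself. Suppose that the linear coefficients of an arbitrary dense instance receive random noise of relative size $1/\phi$. We show that $O(\phi^2\log n\log\log n)$ adaptively chosen predictions then give the *exact* optimum, with a running time that does not depend on $\phi$. A fraction $\Omega(1/\phi^2)$ of every batch of predictions may be wrong. Under a standard assumption of parameterized complexity, a uniform sample must have size $n^{1-o(1)}$ to achieve this, and no choice of $o(\log n)$ variables suffices. The same method recovers any local optimum, and for that task our number of predictions is unconditionally optimal up to the factor $\log\log n$.

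## 1 Introduction

A learned model can often guess part of the solution of a hard problem, but its guesses come without guarantees and each of them has a cost. Learning-augmented algorithms [17] address the first difficulty. They should be *consistent* when the predictions are right, *smooth* as the error grows, and *robust* when the predictions are useless.

For $\mathcal{NP}$-hard problems, predictions have led to better approximations for Max-CUT and constraint satisfaction [12, 14], for other graph and selection problems [1, 3], and for smooth integer programs [15]. They have also been used to compute exact solutions, in polynomial time for permutation and scheduling problems [6, 7] and in improved exponential time for subset problems [10]. These algorithms receive predictions about the whole solution.

Bampis, Escoffier and Xefteris [8] address the second difficulty for dense instances. Their algorithm draws $O(\log n/\epsilon^3)$ variables uniformly at random and receives one bit for each. If the bits are right, it returns a $(1-\epsilon)$-approximation in polynomial time with no dependence on $\epsilon$. However, a user who pays for every answer would not pick the questions at random. This suggests the question studied here:

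*Does it help to choose which variables are predicted? In particular, can a nearly logarithmic number of predictions bring $\epsilon$ down to zero?*

**Dense and perturbed instances.** Dense instances have approximation schemes [4, 19], but solving them exactly is $\mathcal{NP}$-hard [4]. Since all possible answers can be enumerated, polylogarithmically many predictions cannot give the optimum in the worst case, unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms. We therefore turn to smoothed analysis [20], in the bounded-density model of Beier and Vöcking [9]. Only the linear coefficients are perturbed, and all interactions between variables remain adversarial.

The closest published exact algorithm that we know is due to Bilu, Daniely, Linial and Saks [11]. They recover the maximum cut of a dense graph from a uniform sample of $O(\log n)$ labels, provided that moving *any* vertex loses a constant fraction of its degree. A perturbed instance need not have such a gap. It can have nearly indifferent variables at every scale, and these are the variables that a uniform sample misses.

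### 1.1 Our contribution

We maximize a smooth polynomial of constant degree $d$ over $\{0,1\}^n$, scaled so that its nonlinear part has magnitude $O(n)$. The instance is *$\phi$-perturbed* if its linear coefficients are independent and have densities bounded by $\phi$ (see Section 2). One example is Max-CUT on an arbitrary graph in which each vertex earns a bonus, uniform in $[-n/\phi,n/\phi]$, for being on the right side.

Our algorithm LA-Exact asks for predictions in batches, and each batch depends on the earlier answers.

**Theorem 1.** *Let $1\le\phi\le\sqrt n$. On a $\phi$-perturbed instance of degree $d$, LA-Exact asks for $\lfloor\log_2 n\rfloor+1$ batches of $O(\phi^2\log\log n)$ predictions and runs in time $O(n^d\log n\log\log n)$. Call a batch accurate if at most a fraction $c_d/\phi^2$ of its predictions is wrong, where $c_d>0$ depends only on $d$. With probability at least $0.95$ over the instance and the algorithm, both of the following hold.*

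1. *If all batches are accurate, the output is the optimal solution.*
2. *For every $\ell\ge1$, if the first $\ell$ batches are accurate, the output has value at least $|OPT|-2\cdot4^{-\ell}n$.*

For constant $\phi$, the budget exceeds that of [8] by a factor $\log\log n$, and the loss is zero even with a constant fraction of wrong answers in each batch. The next theorem shows that the choice of variables is what makes this possible. It also shows that a logarithmic budget is necessary.

**Theorem 2.** *Assume that Clique, parameterized by the clique size, has no bounded-error randomized fixed-parameter algorithm. Let $f$ be computable and let $\gamma>0$. No algorithm with running time $f(\phi)n^{O(1)}$ finds the optimum of every $\phi$-perturbed instance of degree $2$ with probability $2/3$, even from error-free predictions, if*

1. *it asks for $f(\phi)\cdot o(\log n)$ predictions, chosen adaptively, or*
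2. *its predictions are on a uniform sample of at most $f(\phi)\,n^{1-\gamma}$ variables.*

The assumption is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ [13]. Our method also applies when the predictor describes a local optimum rather than the global one. Here we determine the dependence on $\phi$ without any assumption.

**Theorem 3.**

1. *A $\phi$-perturbed instance has $n^{O(\phi^2)}$ local optima in expectation. With probability at least $1-1/n$, the instance is such that a variant of LA-Exact recovers any given local optimum, with probability at least $0.95$, from $O(\phi^2\log n\log\log n)$ correct predictions.*
2. *Let $n$ be a large power of two and let $4\le\phi\le n^{1/100}$. Some $\phi$-perturbed instance of degree $2$ has, with probability $1-o(1)$, the following properties. It has $n^{\Omega(\phi^2)}$ local optima. Any algorithm that recovers each of them with probability $1/2$ needs $\Omega(\phi^2\log n)$ predictions, and needs $n^{\Omega(1)}$ if it uses a single batch.*

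Several ingredients come from earlier work. Sampling near the current decision boundary is the idea of margin-based active learning [5]. Estimating only the difference from the current solution, by a biased sample, appears in [2]. Karpinski and Schudy [16] separate clear variables from nearly tied ones in their approximation schemes. We also use the median-of-means estimator (see [18]), a conditioning argument in the style of [9], and the observation of [11] that a sampling algorithm bounds the number of solutions it can recover. Our main step is to show that one potential, attached to a solution *together with* a sampling distribution, shrinks by a constant factor after $O(\phi^2)$ predictions.

Unlike [8], we need the perturbation and we do not allow side constraints. Moreover, our later batches concentrate on nearly indifferent variables, so accuracy on them is a stronger demand than accuracy on a uniform sample. The lower bounds use specially designed densities, and we do not claim them for Gaussian noise. We leave open whether the factor $\log\log n$ can be removed.

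We begin with Max-CUT (Section 3) and then treat general polynomials (Section 4). Section 5 contains the lower bounds and Section 6 the applications.

## 2 Notation and Preliminaries

**Definition 4.** An *instance of degree $d$* asks to maximize, over $x\in\{0,1\}^n$, a polynomial
$$p(x)=c_\emptyset+\sum_{i=1}^n w_ix_i+\sum_{2\le|I|\le d}c_I\prod_{i\in I}x_i,\qquad\text{where } |c_I|\le n^{1-|I|}\text{ for }|I|\ge2 .$$
For $\phi\ge1$, the instance is *$\phi$-perturbed* if the $c_I$ are fixed and the $w_i$ are independent with densities bounded by $\phi$.

A multilinear polynomial is $c$-smooth in the sense of [4, 8] if its coefficients of degree $j$ are at most $cn^{d-j}$ in absolute value. Dividing it by $cn^{d-1}$ gives the form above. Algorithms are given $p$ and $\phi$, but not the densities. The optimum of a perturbed instance is almost surely unique, and $|OPT|$ denotes its value.

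The *gain* of variable $i$ is $g_i(x)=\partial_ip(x)$. It does not depend on $x_i$, and $g_i(x)-w_i$ does not depend on $w$. Since $\binom nj n^{-j}\le1/j!$, we have on $[0,1]^n$
$$|g_i(x)-w_i|<2,\qquad|\partial_i\partial_jp(x)|\le e/n. \tag{1}$$
A point $a\in\{0,1\}^n$ is a *local optimum* if no single flip improves it, that is, if $(2a_i-1)g_i(a)\ge0$ for all $i$. We call $|g_i(a)|$ the *margin* of $i$.

**Definition 5.** Put $\Phi=200\phi$. For an integer $B\ge0$, a local optimum $a$ is *$B$-separated* if
$$|\{i:|g_i(a)|\le t\}|\le\Phi nt+B\qquad\text{for all }t\ge0 .$$

**Prediction model.** The predictions concern a target $a$, which is the optimum unless stated otherwise. A *batch* is a multiset of indices. For each element $j$ of the batch, the predictor returns a bit $\hat a_j$. As in [8], wrong bits are counted with multiplicity. The predictor may choose its errors after seeing the instance, the history and the whole current batch.

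**Notation.** The degree $d\ge2$ is constant and $n$ is sufficiently large. We write $\|X\|_\rho=(\mathbb E|X|^\rho)^{1/\rho}$ for a random variable $X$, and $\psi(u)=1/(1+u^2)$. Running times in upper bounds count arithmetic operations. In Theorem 2, algorithms are randomized Turing machines that can read each coefficient to any precision. There, $o(\log n)$ means $\log n/\omega(n)$ for a computable, nondecreasing and unbounded $\omega$.

## 3 Max-CUT

Let $G=(V,E)$ be any graph on $n$ vertices, and let the bonuses $\xi_i$ be independent and uniform in $[-n/\phi,n/\phi]$. After scaling, the objective is
$$p(x)=\frac1{2n}\Big(\sum_i(\deg(i)+\xi_i)x_i-2\sum_{\{i,j\}\in E}x_ix_j\Big).$$
This is a $\phi$-perturbed instance of degree $2$, and we use nothing else about it. Even the degree matters only in Section 3.3.

### 3.1 Overview of Algorithm LA-Exact

The algorithm maintains a solution $x$ and a distribution $q$ with full support on the variables. We measure progress by the potential
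$$\chi(x,q)=\sum_{i:\,x_i\ne a_i}\frac1{q_i}.$$
The potential is small when $x$ has few mistakes and $q$ is likely to find each of them. By the Cauchy–Schwarz inequality, $x$ has at most $\sqrt{\chi(x,q)}$ mistakes. The algorithm does not know $\chi$, but it keeps a number $m$ for which $\chi\le m^2$ should hold.

The parameters are
$$R=\lfloor\log_2n\rfloor+1,\qquad\rho=\lceil\log_2(50R)\rceil,\qquad s=\lceil2\cdot10^6\,d\,\Phi^2\rceil .$$
LA-Exact starts with $x=0$, $q$ uniform and $m=n$, so that $\chi\le m^2$. It then performs the following round $R$ times.

1. Put $\tau=m/(70\Phi n)$. Draw $16\rho$ *groups* of $(d-1)s$ indices, all independently from $q$, and submit them as one batch.
2. From each group, compute an estimate of every gain $g_i(a)$ (Section 3.3). Let $\hat g_i$ be a median of the $16\rho$ estimates.
3. Set $x_i=1$ if $\hat g_i>0$, and $x_i=0$ otherwise. Make $q_i$ proportional to $\psi(\hat g_i/\tau)$. Halve $m$.

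It returns the best of the $R$ solutions obtained.

### 3.2 Margins at the Optimum

The perturbation enters the proof of Theorem 1 only through the following lemma.

**Lemma 6.** *The optimum of a $\phi$-perturbed instance fails to be $B$-separated with probability at most $36^{-B}/35$.*

*Proof.* Suppose that the optimum $a$ is not $B$-separated. Then, for some $j>B$, there is a set $I$ of $j$ variables whose margins are at most $t_j=j/(\Phi n)$.

Fix $I$ and $y\in\{0,1\}^I$, and condition on $(w_i)_{i\notin I}$. The best point $a^y$ of the face $\{x:x_I=y\}$ is now determined, because $\sum_{i\in I}w_ix_i$ is constant on that face. If $a_I=y$, then $a=a^y$ and
$$0\le(2y_i-1)g_i(a^y)\le t_j\qquad\text{for all }i\in I .$$
This confines each $w_i$, $i\in I$, to a fixed interval of length $t_j$. It therefore has probability at most $(\phi t_j)^j$. Summing over $j$, $I$ and $y$ gives
$$\sum_{j>B}\binom nj2^j(\phi t_j)^j\le\sum_{j>B}\Big(\frac{2e\phi}{\Phi}\Big)^j\le\sum_{j>B}36^{-j}=\frac{36^{-B}}{35}.\tag{2}$$
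∎

### 3.3 Estimating Gains via Sampling and Predictions

From indices $j_1,\dots,j_s$ drawn from $q$, and their predictions, we form the vector
$$y=x+\frac1s\sum_{r=1}^s\frac{\hat a_{j_r}-x_{j_r}}{q_{j_r}}\,\mathbf e_{j_r},\tag{3}$$
where $\mathbf e_j$ is the $j$-th unit vector. Suppose that the predictions are correct. Then $\mathbb Ey=a$. Each summand has a diagonal second-moment matrix, so
$$\operatorname{Cov}(y)\preceq D:=\operatorname{diag}\Big(\frac{\mathbf 1[x_j\ne a_j]}{sq_j}\Big),\qquad\operatorname{tr}D=\frac{\chi(x,q)}s.\tag{4}$$
For $d=2$, a group gives one such vector, and its estimate of $g_i(a)$ is $G_i=g_i(y)$.

**Lemma 7.** *Let $d=2$ and $\chi(x,q)\le m^2$. With correct predictions, $\mathbb E(G_i-g_i(a))^2\le\tau^2/25$ for every $i$.*

*Proof.* We have $G_i-g_i(a)=\sum_{j\ne i}c_{\{i,j\}}(y_j-a_j)$, and $|c_{\{i,j\}}|\le1/n$. By (4), its second moment is at most $m^2/(sn^2)\le\tau^2/25$. ∎

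### 3.4 Updating the Solution and the Distribution

We cannot afford to make all $n$ estimates accurate at once. Some variables with large margins will therefore receive the wrong value. The heavy tail of $\psi$ leaves these variables enough probability to keep the potential small.

**Lemma 8.** *Let $a$ be a $B$-separated local optimum and let $\rho\ge1$ be any integer. Consider a round that starts with $\chi(x,q)\le m^2$ and $200B\le m\le n$. With probability at least $1-2^{-\rho}$, the sampled indices are such that, whenever at most $4\rho$ predictions are wrong, the new pair $(x',q')$ satisfies*
$$\chi(x',q')\le m^2/4\qquad\text{and}\qquad p(x')\ge p(a)-\frac{m^2}{2n}.$$

*Proof.* **The error of the median.** For each $i$, consider the $16\rho$ numbers $|G_i-g_i(a)|/\tau$ that the groups would give with correct predictions. Let $\delta_i$ be the $(4\rho)$-th largest of them. It depends on the sample, but not on the predictor.

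At least $8\rho$ of the actual estimates are as far from $g_i(a)$ as their median is. At least $4\rho$ of these come from groups without a wrong prediction. Hence
$$|\hat g_i-g_i(a)|\le\tau\delta_i .$$
By Lemma 7, a group deviates by more than $v\tau$ with probability at most $1/(16v^2)$. The groups are independent, so
$$\Pr[\delta_i>v]\le2^{16\rho}(16v^2)^{-4\rho}=v^{-8\rho}.\tag{5}$$
It follows that $\mathbb E\delta_i^{4\rho}\le1+\int_1^\infty z^{-2}dz=2$, and therefore
$$\|(1+\delta_i^2)^2\|_\rho\le2+2\|\delta_i^4\|_\rho\le6 .$$

**A weighted sum of errors.** Put $u_i=g_i(a)/\tau$ and $\hat u_i=\hat g_i/\tau$, and let
$$W=\sum_i(1+\delta_i^2)^2\,\psi(u_i).$$
Separation and the bound $B\le m/200=0.35\,\Phi n\tau$ give
$$\sum_i\psi(u_i)=\int_0^\infty|\{i:|u_i|\le v\}|\,(-\psi'(v))\,dv\le\frac\pi2\Phi n\tau+B\le2\Phi n\tau .$$
By Minkowski's inequality, $\|W\|_\rho\le12\Phi n\tau$. By Markov's inequality, with probability at least $1-2^{-\rho}$,
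$$W\le24\Phi n\tau=24m/70 .$$
Assume from now on that this holds.

**The new potential.** Since $|u_i-\hat u_i|\le\delta_i$, we have $1+u_i^2\le2(1+\hat u_i^2)(1+\delta_i^2)$. The normalizing constant of $q'$ thus satisfies
$$Z=\sum_i\psi(\hat u_i)\le2\sum_i(1+\delta_i^2)\psi(u_i)\le2W .$$
Let $X=\{i:x'_i\ne a_i\}$. For $i\in X$, local optimality gives $u_i\hat u_i\le0$. Then both $|u_i|$ and $|\hat u_i|$ are at most $\delta_i$. In particular $(1+\delta_i^2)\psi(u_i)\ge1$, so
$$\sum_{i\in X}\frac1{\psi(\hat u_i)}\le\sum_{i\in X}(1+\delta_i^2)\le W.\tag{6}$$
Multiplying the last two bounds gives $\chi(x',q')\le2W^2\le m^2/4$.

**The new value.** We now know that $|X|\le m/2$. By (6), $\sum_{i\in X}|g_i(a)|\le\tau\sum_{i\in X}\delta_i\le\tau W$. Taylor's formula at $a$ and (1) yield
$$p(a)-p(x')\le\tau W+\frac{e|X|^2}{2n}\le\frac{m^2}{200n}+\frac{em^2}{8n}\le\frac{m^2}{2n}.$$
∎

The slack between $25$ and $16$ leaves room for a further error of $\tau/5$ in each estimate, since $\mathbb E\delta_i^{4\rho}\le2$ still holds. As $\tau\ge1/(70\Phi n)$, it is enough to read the $w_i$ to $O(\log n)$ bits after the binary point.

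### 3.5 Analysis of LA-Exact

*Proof of Theorem 1 for $d=2$.* A batch has $16\rho(d-1)s=O(\phi^2\log\log n)$ elements. Choose $c_d$ so that $c_d/\phi^2\le1/(4(d-1)s)$. An accurate batch then contains at most $4\rho$ errors.

By Lemma 6, the optimum is $0$-separated except with probability $1/35$. Assume that it is. Say that a round *fails* if it starts with $\chi\le m^2$ and its sample lacks the property in Lemma 8. The probability that some round fails is at most $R2^{-\rho}\le1/50$, and $1/35+1/50<0.05$.

Suppose that no round fails and that the first $\ell$ batches are accurate. Round $\ell$ uses $m=2^{1-\ell}n$. By induction, it ends with $\chi\le4^{-\ell}n^2$ and with a solution of value at least $|OPT|-2\cdot4^{-\ell}n$. For $\ell=R$ we get $\chi<1$. Every mistake contributes at least $1$ to $\chi$, so $x=a$.

There are $O(\rho R)$ groups. Each takes time $O(s\log n)$ to sample and $O(n^d)$ to evaluate. Since $s=O(n)$, the time bound follows. ∎

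## 4 Smooth Polynomial Integer Programs

### 4.1 Higher Degree

For $d>2$ the gains are not affine, and $g_i(y)$ may be biased. We remove the bias by using an independent vector for each factor of a monomial. Split a group into $d-1$ parts of size $s$, and form $y^1,\dots,y^{d-1}$ from them as in (3). The estimate of the group is
$$G_i=w_i+\sum_{r=1}^{d-1}\ \sum_{\substack{j_1<\dots<j_r\\ j_1,\dots,j_r\ne i}}c_{\{i,j_1,\dots,j_r\}}\;y^1_{j_1}\cdots y^r_{j_r}.$$

**Lemma 9.** *Let $\chi(x,q)\le m^2\le n^2$. With correct predictions, $\mathbb E(G_i-g_i(a))^2\le\tau^2/25$ for every $i$.*

The proof is in Appendix A. All the $G_i$ can be computed in time $O(n^d)$. With Lemma 9 in place of Lemma 7, Sections 3.4 and 3.5 apply unchanged. This proves Theorem 1 for every $d$.

### 4.2 Local Optima

Lemma 6 uses the fact that a face has only one best point, whereas it may have many local optima. We first use the algorithm to count the separated local optima. We then show that they account for most of the largest possible expected count.

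*Proof of Theorem 3(1).* **Separated local optima.** Fix an instance. Run the $R$ rounds with $\rho=1$, which takes $T=O(\phi^2\log n)$ predictions. If the answers describe a $0$-separated local optimum, Lemma 8 shows that the last solution equals it with probability at least $2^{-R}$. For each setting of the random coins, there are at most $2^T$ possible last solutions. Hence there are at most $2^{T+R}$ local optima that are $0$-separated.

**All local optima.** Let $M\le2^n$ be the supremum of the expected number of local optima, over all $\phi$-perturbed instances with the given $n$ and $d$. For a set $I$ and $y\in\{0,1\}^I$, let $\mathcal L_{I,y}$ be the set of points with $x_I=y$ that no flip outside $I$ improves. This set depends only on $(w_i)_{i\notin I}$.

We claim that $\mathbb E|\mathcal L_{I,y}|\le M$. For $i\in I$, replace $w_i$ by a uniform variable on $[2,3]$ if $y_i=1$, and on $[-3,-2]$ if $y_i=0$. The new instance is $\phi$-perturbed. By (1), its set of local optima is exactly $\mathcal L_{I,y}$, which proves the claim.

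Now repeat the proof of Lemma 6 with each point of $\mathcal L_{I,y}$ in place of $a^y$. The sum (2) is multiplied by $M$, and we obtain
$$\mathbb E\,|\{\text{local optima that are not }B\text{-separated}\}|\le M\,36^{-B}/35.\tag{7}$$
Taking $B=0$ gives $M\le2^{T+R}+M/35$. Hence $M\le2^{T+R+1}=n^{O(\phi^2)}$.

**Recovery.** Let $B=T+2R=O(\phi^2\log n)$. By (7), with probability at least $1-1/n$, all local optima are $B$-separated. Let the target $a$ be any of them.

Run LA-Exact with its usual $\rho$ for as long as $m\ge200B$. With probability at least $0.98$, it stops with $\chi\le m^2$ and $m<200B$. Perform Steps 1 and 2 once more, this time with $\rho=\lceil\log_2n\rceil$. This costs $O(\phi^2\log n)$ predictions. By (5), with probability at least $1-n^{-7}$, every $\hat g_i$ is within $2\tau$ of $g_i(a)$.

The sign of $\hat g_i$ then determines $a_i$ whenever $|\hat g_i|>2\tau$. The remaining variables have margins at most $4\tau$, so there are at most $4\Phi n\tau+B\le13B$ of them. Ask for all of them, and give up if there are more than $13B$. ∎

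As a by-product, all local optima can be listed without predictions, with high probability, in time $n^{O(\phi^2)}$. Indeed, with $\rho=1$ in the halving rounds, the last procedure uses $O(\phi^2\log n)$ predictions and succeeds with probability at least $1/(4n)$. It suffices to try all sequences of answers and to repeat $8n^2$ times. By Theorem 2, under its assumption, the exponent must depend on $\phi$.

## 5 Lower Bounds

Both lower bounds come from one construction. A block of Boolean variables with identically distributed weights behaves like a single real variable. By shaping the density of the weights, we can push this real variable towards any prescribed finite set. The bound on the density does not depend on the size of that set.

### 5.1 Simulating Real Variables

Let $S_1,\dots,S_k\subset[0,1]$ be finite and nonempty. Let $A$ be a matrix with $k$ columns and at most $k$ rows, and let $\beta$ be a vector. Suppose that $K\ge1$ bounds the absolute values of the entries of $A$ and $\beta$, and that $\Lambda>0$ bounds those of $2I-A^{\mathsf T}A$.

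For $t\in[0,1]$ lying between consecutive points $z<z'$ of $S_u\cup\{-1,2\}$, define
$$P_u(t)=(t-z)(z'-t),\qquad F_u(t)=2t^2+P_u(t).$$
The penalty $P_u$ vanishes on $S_u$ and satisfies $P_u(t)\ge\operatorname{dist}(t,S_u)^2$. The derivative $F_u'(t)=2t+z+z'$ has slope $2$, jumps only upwards, and takes values in $[-1,5]$. The function that we simulate on $[0,1]^k$ is
$$V(t)=-|At-\beta|^2-\sum_uP_u(t_u)=Q(t)-\sum_uF_u(t_u),$$
where $Q(t)=2|t|^2-|At-\beta|^2$.

Choose integers $8\le L\le b$, and take $k$ blocks of $b$ variables, so that $n=kb$. Let $y_u(x)$ be the number of ones of $x$ in block $u$, divided by $L$. Put $\alpha=L/(2n\Lambda)$. Start from the polynomial $\alpha L\,Q(y(x))$, made multilinear by $x_i^2=x_i$. Each variable $i$, in block $u$ say, draws an independent number $U_i$ uniformly from $[0,b/L]$.

- If $U_i\le1$, the variable is *live*, and we subtract $\alpha F_u'(U_i)$ from its linear coefficient.
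- Otherwise it is *dead*, and we replace its linear coefficient by a uniform number in $[-3,-2]$.

Call the resulting polynomial $p$. For $t\in[0,1]^k$, the *threshold point* $x(t)$ sets a variable $i$ of block $u$ to $1$ exactly when $U_i\le t_u$.

**Lemma 10.** *The instance $p$ is $(k\Lambda+1)$-perturbed, and it is $k\Lambda$-perturbed if $b=L$ and $k\Lambda\ge1$. Almost surely, its optimum is a threshold point. If $b=L$, so is the best point with any given value of $y(x)$.*

*Let $\eta=L^{-1/3}$. With probability at least $1-2k(L+1)e^{-L^{1/3}/12}$, every $t\in[0,1]^k$ satisfies*
$$\|y(x(t))-t\|_\infty\le\eta,\qquad\Big|\frac{p(x(t))}{\alpha L}-\sum_uF_u(0)-V(t)\Big|\le25k^3K^2\eta.\tag{8}$$

The proof is in Appendix B.

### 5.2 Finding the Optimum

*Proof of Theorem 2.* Suppose that we look for a clique of size $\kappa\ge2$ in a simple graph on $\{1,\dots,\nu-1\}$ with at least one edge. We use the standard encoding of an edge as a two-digit number. There is one block for each $u\in\{1,\dots,\kappa\}$ and one for each pair $u<v$, so $k=\kappa+\binom\kappa2$. Put
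$$S_u=\{i/\nu^2:1\le i<\nu\},\qquad S_{uv}=\{(i+\nu j)/\nu^2: i\text{ and }j\text{ are adjacent}\}.$$
Let $\beta=0$, and give $A$ one row $(t_{uv}-t_u)/\nu-t_v$ for each pair. We can take $K=1$ and $\Lambda=k$. Thus $\phi=k^2+1$ depends only on $\kappa$.

A point $z$ with each coordinate in its prescribed set and with $Az=0$ exists exactly when the graph has a $\kappa$-clique. In that case $\max V=0$.

Conversely, let $\theta=1/(4\nu^3)$ and suppose that $V(t)>-\theta^2$. Then every entry of $At$ is less than $\theta$ in absolute value. Also, $\|t-z\|_\infty<\theta$ for some $z$ with coordinates in the prescribed sets. The entries of $Az$ are therefore less than $4\theta=\nu^{-3}$ in absolute value. They are multiples of $\nu^{-3}$, so $Az=0$. Hence $\max V\le-\theta^2$ when there is no clique.

Take $L=(1200k^3\nu^6)^3$. Then (8) holds with probability at least $0.99$, and its error term is $\theta^2/3$. When (8) holds, there is a clique if and only if some $x$ satisfies
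$$p(x)/(\alpha L)-\sum_uF_u(0)>-\theta^2/2,$$
and in that case the optimum does. We can generate the random coefficients to any requested precision. It remains to simulate the predictor.

For part 1, let $b=L$ and run the algorithm on every sequence of answers. There are at most $2^{f(\phi)\log n/\omega(n)}\le f'(\phi)\,n$ sequences, for some computable $f'$. We test every output.

For part 2, choose the least $b\ge L$ such that $n^\gamma\ge100f(\phi)kL$. Each variable is live with probability $kL/n$. The sample therefore contains a live variable with probability at most $f(\phi)n^{1-\gamma}kL/n\le0.01$. Dead variables are $0$ at the optimum, so we answer $0$ to every request and test the output.

In both cases $n$ is at most a computable function of $\kappa$ times $\nu^{O(1)}$. We accept a graph with a clique with probability at least $2/3-0.02$, and a graph without one with probability at most $0.01$. This gives a randomized fixed-parameter algorithm for Clique. ∎

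### 5.3 Recovering Local Optima

*Proof of Theorem 3(2).* Let $h$ be the largest power of $4$ with $4\sqrt h\le\phi$, so that $h>\phi^2/64$. Let $H$ be a Hadamard matrix of order $h$. Put
$$k=2h,\qquad A=\sqrt2\,\big(H/\sqrt h\ \ \ {-I}\big),\qquad\beta=\tfrac12A\mathbf 1 .$$
The diagonal blocks of $2I-A^{\mathsf T}A$ vanish, and its other entries are $\pm2/\sqrt h$. We can therefore take $\Lambda=2/\sqrt h$ and $K=k$. With $b=L=n/k$, the densities are bounded by $k\Lambda=4\sqrt h\le\phi$.

Let $\nu=\lfloor n^{1/10}\rfloor$, and let every $S_u$ be the grid of multiples of $1/(2\nu)$ in $[0,1]$. Then $V$ vanishes at all the grid points
$$z=\tfrac12\mathbf 1+\frac1{2\nu}\big(\sqrt h\,v,\ Hv\big),\qquad v\in\mathbb Z^h,\quad\|v\|_\infty\le\nu/h .$$
Since $k\le n^{1/50}$, there are at least $(\nu/h)^h\ge n^{h/20}$ such points. For the same reason, (8) holds with probability $1-o(1)$, and its error term $25k^5\eta$ is $o(\nu^{-2})$. Assume that (8) holds.

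For each such $z$, consider the Boolean points $x$ with $\|y(x)-z\|_\infty\le1/(5\nu)$. These regions are disjoint, and the region of $z$ contains $x(z)$. By Lemma 10, the best point of the region is a threshold point $x(t)$. Comparing it with $x(z)$ gives $V(t)\ge-o(\nu^{-2})$.

Each $t_u$ is therefore within $o(1/\nu)$ of a grid point. That grid point must be $z_u$, because $|t_u-z_u|\le1/(5\nu)+\eta$. Thus $\|y(x(t))-z\|_\infty=o(1/\nu)$. A flip changes $y$ by $1/L=o(1/\nu)$, so all neighbours of $x(t)$ lie in the same region. Hence $x(t)$ is a local optimum, and we have found $n^{h/20}=n^{\Omega(\phi^2)}$ of them.

For fixed coins, an algorithm that asks for at most $T$ predictions has at most $2^T$ outputs. If it recovers each local optimum with probability $1/2$, then $2^T\ge n^{h/20}/2$, and so $T=\Omega(\phi^2\log n)$. If it uses a single batch, threshold points produce at most $(T+1)^k$ different answers. Then $(T+1)^{2h}\ge n^{h/20}/2$, and so $T=\Omega(n^{1/40})$. ∎

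## 6 Applications

The objectives of Max-CUT and Max-DICUT are $O(1)$-smooth polynomials of degree $d=2$. Those of Max-HYPERCUT($d$) and Max-$d$-SAT, without repeated edges or clauses, are $O(1)$-smooth polynomials of degree $d$ [4, 8].

Take any instance of one of these problems, and let $0<\sigma\le1$ be a constant. Give each variable an independent bonus for taking the value $1$. The bonus may be uniform in $[-\sigma n^{d-1},\sigma n^{d-1}]$, or Gaussian with standard deviation $\sigma n^{d-1}$. After scaling, the instance is $O(1/\sigma)$-perturbed. LA-Exact therefore finds its exact optimum, bonuses included, from $O(\sigma^{-2}\log n\log\log n)$ predictions given in accurate batches.

**LAA framework.** In the learning-augmented approximation framework of [8], with success probability $0.95$, the algorithm is $1$-consistent. Theorem 1(2) describes how it degrades: a predictor that becomes unreliable after $\ell$ batches costs $O(4^{-\ell}n^d)$ in the original units.

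For robustness, we also run a classical $r$-approximation algorithm on the instance without bonuses, and keep the better solution. Uniform bonuses change each value by at most $\sigma n^d$. If the optimum without bonuses is at least $\delta n^d$, the resulting ratio is at least $r-O(\sigma/\delta)$, whatever the predictions are.

## A Deferred Proof of Section 4

*Proof of Lemma 9.* Write $y^r=a+\zeta^r$. The vectors $\zeta^r$ are independent and centred, and by (4) their covariance is at most $D$. Expanding the products gives
$$G_i-g_i(a)=\sum_{\emptyset\ne J\subseteq\{1,\dots,d-1\}}\Big\langle T_J,\ \bigotimes_{r\in J}\zeta^r\Big\rangle$$
for some deterministic tensors $T_J$.

An entry of $T_J$ collects monomials of $g_i$ that contain $|J|$ prescribed indices in prescribed positions, with their other variables evaluated at $a$. At most $\binom nl$ of these monomials have $l$ other variables, and each of those has a coefficient of absolute value at most $n^{-|J|-l}$. Every entry of $T_J$ is therefore at most $en^{-|J|}$ in absolute value.

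The second-moment matrix of $\bigotimes_{r\in J}\zeta^r$ is the tensor product of the covariances. It is thus at most the diagonal matrix $D^{\otimes|J|}$. So the term indexed by $J$ has second moment at most
$$e^2n^{-2|J|}(\operatorname{tr}D)^{|J|}\le e^2\lambda^{|J|},\qquad\text{where }\lambda=\frac{m^2}{sn^2}.$$
Terms with different $J$ are orthogonal, since some centred vector $\zeta^r$ occurs in exactly one of them. As $d\lambda\le1$, we conclude that
$$\mathbb E(G_i-g_i(a))^2\le e^2\big((1+\lambda)^{d-1}-1\big)\le16d\lambda\le\frac{m^2}{125000\,\Phi^2n^2}\le\frac{\tau^2}{25}.$$
∎

## B Deferred Proof of Section 5

*Proof of Lemma 10.* **Coefficients.** For distinct variables $i$ and $j$ in blocks $u$ and $v$, the coefficient of $x_ix_j$ is $2\alpha(2I-A^{\mathsf T}A)_{uv}/L$. Its absolute value is at most $1/n$.

The linear coefficients are independent. The variable $U_i$ has density $L/b$, and $\alpha F'_u$ is strictly increasing, with slope $2\alpha$ between its jumps. The live case therefore contributes at most $L/(2\alpha b)=k\Lambda$ to the density. The dead case contributes at most $1$, and it does not occur if $b=L$.

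**Threshold points.** By (1), dead variables are $0$ at the optimum. The nonlinear part of $p$ is symmetric within each block. Among the live variables of a block, the linear coefficient strictly decreases with $U_i$. For a given number of ones in a block, it is therefore best to place them on the smallest $U_i$.

**Concentration.** Let $C_u(t)$ be the number of variables of block $u$ with $U_i\le t$. For $t\in[0,1]$, it is binomial with mean $tL\le L$. By Bernstein's inequality,
$$\Pr\big[|C_u(t)-tL|>L^{2/3}/2\big]\le2e^{-L^{1/3}/12}.$$
Take a union bound over all $u$ and all $t\in\{0,1/L,\dots,1\}$. Since $C_u$ is monotone and $L^{2/3}/2\ge1$, with the stated probability we have
$$|C_u(t)/L-t|\le\eta\qquad\text{for all }u\text{ and all }t\in[0,1].$$
This is the first part of (8).

**Values.** By construction,
$$\frac{p(x(t))}{\alpha L}=Q\big(y(x(t))\big)-\sum_u\frac1L\int_0^{t_u}F_u'\,dC_u .$$
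The function $F_u'$ is bounded by $5$ in absolute value and has total variation at most $6$. Integration by parts shows that the $u$-th term of the sum is within $11\eta$ of $F_u(t_u)-F_u(0)$.

Both $y=y(x(t))$ and $t$ lie in $[0,2]^k$. The entries of $Ay-\beta$ and $At-\beta$ are at most $3kK$ in absolute value, and corresponding entries differ by at most $kK\eta$. Hence
$$|Q(y)-Q(t)|\le(8k+6k^3K^2)\eta .$$
The total error is at most $(19k+6k^3K^2)\eta\le25k^3K^2\eta$. ∎
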